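\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Rcdf}{R_{\mathrm{cdf}}}
\newcommand{\rms}[1]{\bigl\|#1\bigr\|_{L^2}}

\title{Minimax Distribution Estimation under Arbitrary Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under independent sampling, the Dvoretzky--Kiefer--Wolfowitz inequality makes a whole distribution function as easy to estimate as one mean. We determine what remains of this principle when $n$ units carry worst-case values and are sampled by a known but arbitrary random process. Among designs under which weighting estimates every bounded mean to error $\epsilon$, the largest minimax Kolmogorov error is $\Theta(\min\{1,\epsilon\log n\})$. If the target is the whole population and the weights are nonnegative, the largest error over all population sizes is $\Theta(\epsilon\log(1/\epsilon))$, and three-wise independent sampling attains it. With signed weights the Glivenko--Cantelli property itself fails: every bounded population mean can be estimable to arbitrarily small error while the median cannot be estimated. For an arbitrary finite class of functions, the worst-case price of estimating all their means simultaneously is the factorization norm $\gamma_2$ of the class, up to absolute constants. All lower bounds hold against every estimator, including nonlinear ones with full knowledge of the design.
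\end{abstract}

\section{Introduction}\label{sec:intro}

Data are often collected by a process that is well understood but far from independent. Surveys sample clusters, respondents recruit their acquaintances, and forecasters see the past but are asked about the future. \citet{chen2020} proposed a model for such settings. The values attached to $n$ units are arbitrary, while a sample set $A$ and a target set $B$ are drawn from a known joint law. Having seen the values on $A$, the learner estimates a statistic of the values on $B$. They asked for which collection processes accurate estimation is possible, and gave an efficient algorithm that finds nearly the best weights for estimating a mean.

Many statistics of interest, such as medians and other quantiles, require the cumulative distribution function (CDF). For independent samples this costs only a constant factor \citep{dkw1956}, and the same holds for importance sampling with bounded weights \citep{huang2021}. One might therefore expect any design that is good for means to be good for distributions. That would reduce the question of \citet{chen2020}, for all these statistics, to the case of the mean.

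This paper settles whether such a reduction exists and what it costs. In quantitative form, which is our formulation, the question is the following. \emph{If a design allows every bounded mean to be estimated to error $\epsilon$, how well can the CDF be estimated in the supremum norm?} We also answer the corresponding question for every finite class of functions.

The difficulty is in the lower bounds. Classical examples of orthogonal series show that one particular estimator, the weighted empirical CDF, can have an error spike of logarithmic height. They do not constrain the minimax risk, because an estimator that knows the design may be able to locate the spike and remove it. A hard design must hide information from every estimator. At the same time it must hide almost nothing about any single bounded mean, although each value of the CDF is such a mean.

We obtain four results. First, in the model of \citet{chen2020} the answer is $\Theta(\min\{1,\epsilon\log n\})$ for all $n$ and $\epsilon$. Second, the logarithm persists when the target is the whole population and the inclusion indicators are three-wise independent fair bits. Means then have error $n^{-1/2}$, but every CDF estimator can be forced to have error of order $n^{-1/2}\log n$. This gives the exact rate $\epsilon\log(1/\epsilon)$ for nonnegative weights. Third, for signed weights no vanishing bound in terms of $\epsilon$ alone exists, even when the target is the whole population. For every $\epsilon$ there is a design under which any estimate of the median can be made to miss the interquartile range with probability at least $1/5$. Fourth, the worst-case price of uniformity over a finite class is its $\gamma_2$ norm, within absolute constants. The upper bounds use classical maximal inequalities. Our contribution is to show that no estimator improves on them.

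\subsection{Related Works}

\paragraph{Worst-case data and known designs.}
\citet{chen2020} treat averages, and handle linear regression by a reduction to averages. \citet{browncohen2021} gives faster algorithms and a condition under which the mean cannot be estimated. The model contains selective prediction with a data-independent window \citep{drucker2013,qiao2019}, from which we take the idea of comparing adjacent windows at a random scale. Recent design-based minimax theory concerns linear estimands \citep{aronow2026,kandiros2026}. Limit theorems for weighted empirical processes in survey sampling assume a superpopulation model, together with regularity of the design \citep{boistard2017,han2021}. To our knowledge, the minimax risk of the CDF has not been determined for general designs with worst-case values.

\paragraph{Maximal inequalities and factorization.}
The dyadic argument behind our CDF upper bound is that of Rademacher and Menshov, and Menshov showed its sharpness with the Hilbert matrix \citep[see][]{kashin1989}. \citet{kwapien1970} connected it to triangular truncation of matrices. The closest earlier result is due to \citet{narayanan2022}, who constructed three-wise independent random walks with expected maximum of order $\sqrt n\log n$. In our terms this is a lower bound for the estimator of \citet{horvitz1952}. Theorem~\ref{thm:three} proves such a bound for all estimators. The norm $\gamma_2$ also governs hereditary discrepancy \citep{matousek2020} and private release of linear queries \citep{edmonds2020}.

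\section{Preliminaries}\label{sec:prelim}

We define the sampling model, the two errors to be compared, and the complexity measure for a class. Logarithms are natural unless a base is shown, and $\rms{W}=(\E W^2)^{1/2}$.

\paragraph{Sampling designs.}
A \emph{design} on $[n]$ is a law $P$ on pairs $(A,B)$ of subsets of $[n]$ with $B\ne\emptyset$. Unit $i$ carries a label $y_i\in\cY$, fixed before $(A,B)\sim P$ is drawn. An \emph{estimator} is any function of $(A,B,y_A)$. It may depend on $P$ and may be randomized. We call $P$ a \emph{population design} if $B=[n]$ always. A \emph{three-wise independent half-sample} is a population design in which any three of the indicators $\ind\{i\in A\}$ are independent fair bits.

\paragraph{Mean estimation.}
A \emph{weighting} is a vector $w=w(A,B)\in\R^n$ supported on $A$. These are the semilinear estimators of \citet{chen2020}.

\begin{definition}
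The error vector of a weighting is $z=w-\ind_B/|B|$, and its mean error is
\[
\sigma(w)=\max_{x\in[-1,1]^n}\rms{\langle z,x\rangle}.
\]
We put $\sigma(P)=\inf_w\sigma(w)$ and $\sigma_+(P)=\inf_{w\ge0}\sigma(w)$.
\end{definition}

Our constructions generate $(A,B)$ together with auxiliary random variables, and we may let the weights depend on these. Replacing $w$ by $\E[w\mid A,B]$ preserves its support and any nonnegativity, and by Jensen's inequality does not increase its mean error. For a three-wise independent half-sample, the weights $w=(2/n)\ind_A$ give $\E\langle z,x\rangle^2=\|x\|_2^2/n^2$. Hence
\begin{equation}\label{eq:ht}
\sigma(P)\le\sigma_+(P)\le n^{-1/2}.
\end{equation}

\paragraph{Uniform estimation.}
For a class $\cF$ of real functions on $\cY$, let $\theta_f=|B|^{-1}\sum_{i\in B}f(y_i)$. The minimax risk is
\[
R(P,\cF)=\inf_{\hat\theta}\ \sup_{y\in\cY^n}\ \Bigl\|\,\sup_{f\in\cF}|\hat\theta_f-\theta_f|\,\Bigr\|_{L^2},
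\]
with the infimum taken over all estimators. We write $\Rcdf(P)$ when $\cY=[0,1]$ and $\cF$ consists of the functions $\ind\{\cdot\le t\}$, $t\in[0,1)$. The estimand is then the CDF $F(t)=|B|^{-1}\sum_{i\in B}\ind\{y_i\le t\}$. The constant estimate $1/2$ shows that $\Rcdf(P)\le1/2$.

\paragraph{Class complexity.}
Subtracting a constant from each $f$ does not change the risk. We therefore normalize $\cF$ so that some label $\bot$ has $f(\bot)=0$ for all $f\in\cF$. For CDFs, $\bot=1$.

\begin{definition}
For a real matrix $Q$, the norm $\gamma_2(Q)$ is the minimum of $\max_k\|u_k\|_2\cdot\max_i\|v_i\|_2$ over Euclidean vectors with $Q_{ki}=\langle u_k,v_i\rangle$. For finite $\cF$ and $\cY$, we let $\gamma_2(\cF)$ be the norm of the matrix $(f(\ell))_{f\in\cF,\ell\in\cY}$.
\end{definition}

Appendix~\ref{app:examples} evaluates this norm for several classes.

\section{Distribution Estimation by Weighting}\label{sec:method}

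The estimators that attain our upper bounds reuse one weighting for every function:
\[
\hat\theta_f=\sum_{i\in A}w_if(y_i),\qquad\qquad
\hat F_w(t)=\sum_{i\in A}w_i\ind\{y_i\le t\}.
\]
For an explicitly listed design, \citet{chen2020} compute in polynomial time a weighting whose mean error is within a constant factor of $\sigma(P)$. The errors of $\hat\theta$ form the vector $Qz$, where $Q=(f(y_i))_{f,i}$. The next proposition bounds its largest entry using second moments only.

\begin{proposition}\label{prop:factor}
Let $z$ be a random vector in $\R^n$ with $\rms{\langle z,x\rangle}\le\epsilon$ for all $x\in[-1,1]^n$. For every matrix $Q$ with $n$ columns,
\[
\rms{\,\|Qz\|_\infty}\le\sqrt{\pi/2}\;\gamma_2(Q)\,\epsilon .
\]
\end{proposition}

\begin{proof}
Write $Q_{ki}=\langle u_k,v_i\rangle$ with $\|u_k\|_2\le\gamma_2(Q)$ and $\|v_i\|_2\le1$. Then $\|Qz\|_\infty\le\gamma_2(Q)\|\sum_iz_iv_i\|_2$. Lemma~\ref{lem:groth}, applied to $M=\E zz^\top$, gives
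$\E\|\sum_iz_iv_i\|_2^2=\sum_{i,j}M_{ij}\langle v_i,v_j\rangle\le(\pi/2)\epsilon^2$.
\end{proof}

Integrated error carries no extra cost, since Minkowski's inequality gives $\rms{\int_0^1|\hat F_w(t)-F(t)|\,dt}\le\sigma(w)$. The losses established below come from the supremum.

\section{Theoretical Results}\label{sec:results}

We begin with upper bounds for the CDF, then show that they cannot be improved, and finally treat general classes.

\subsection{Upper Bounds for the Distribution Function}

\begin{theorem}\label{thm:upper}
For every design on $[n]$, every weighting $w$ and all labels,
\[
\rms{\,\|\hat F_w-F\|_\infty}\le(1+\log_2n)\,\sigma(w).
\]
For a population design with $w\ge0$ and $\sigma(w)\le\epsilon$, where $\epsilon\in(0,1]$, also
\[
\rms{\,\|\hat F_w-F\|_\infty}\le\epsilon\bigl(4+\log_2(1/\epsilon)\bigr).
\]
\end{theorem}

Appendix~\ref{pf:upper} contains the proof. The second bound does not depend on $n$. It requires a fixed target and nonnegative weights, and we will see that neither condition can be dropped.

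\subsection{Minimax Optimality}

With random targets, the first bound is tight for every population size and every error level.

\begin{theorem}\label{thm:random}
For every $n\ge12$ and $\epsilon\in(0,1]$ there is a design $P$ on $[n]$ with
\[
\sigma_+(P)\le\epsilon\qquad\text{and}\qquad \Rcdf(P)\ge\frac12\min\Bigl\{1,\frac{\epsilon\log n}{100}\Bigr\}.
\]
\end{theorem}

The proof, in Appendix~\ref{pf:random}, uses a target that lies entirely after the sample in time. That device is unavailable when the target is the whole population. Nevertheless the logarithm remains.

\begin{theorem}\label{thm:three}
For every $n\ge16$ there is a three-wise independent half-sample $P$ on $[n]$ with
\[
\Rcdf(P)\ge\frac{\log n}{1100\sqrt n}.
\]
\end{theorem}

Appendix~\ref{pf:three} contains the proof. The units form a square array, each row and column receives a sign, and a unit is sampled when its two signs agree. The sample then consists of two blocks with no row or column in common. If labels are driven by a row effect plus a column effect, one contrast of these effects is exactly invisible. We choose the row signs so that this contrast moves some value of the CDF by order $n^{-1/2}\log n$.

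\begin{remark}
Three is the largest order of independence for which this can happen. Four-wise independent fair signs satisfy $\E(\sum_{i\in S}\varepsilon_i)^4\le3|S|^2$ for every $S$. The maximal inequality of \citet{moricz1976} then gives CDF error $O(n^{-1/2})$ for the weights $(2/n)\ind_A$.
\end{remark}

When accurate mean estimation requires negative weights, much more than a logarithm can be lost.

\begin{theorem}\label{thm:gc}
For every $\epsilon>0$ there is a population design $P$ on a finite population with $\sigma(P)\le\epsilon$ and the following properties.
\begin{enumerate}
\item[(a)] For every estimator $\hat F$ there are labels in $[0,1]$ such that $\Prb(\|\hat F-F\|_\infty\ge1/4)\ge1/5$. In particular, $\Rcdf(P)\ge1/9$.
\item[(b)] For every real-valued estimator $\hat M$ there are labels in $[0,1]$ such that
\[
\Prb\bigl(F(\hat M)\le1/4\ \text{ or }\ F(\hat M-)\ge3/4\bigr)\ge1/5 .
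\]
\end{enumerate}
\end{theorem}

Appendix~\ref{pf:gc} contains the proof. The sample consists of noisy copies of a random point in a high-dimensional cube. Any fixed mean can be recovered by extrapolating in the noise level. The labels increase along one unknown coordinate, and tiny shifts make the order of the sample nearly independent of the rank of its center. These shifts are almost invisible to any fixed function, because their scale is random.

Theorems~\ref{thm:upper}--\ref{thm:gc} and \eqref{eq:ht} give the following rates. For the lower bound in (iii), take $n=\lceil\epsilon^{-2}\rceil$ in Theorem~\ref{thm:three}.

\begin{corollary}\label{cor:rates}
Let $n\ge16$ and $\epsilon\in(0,1/4]$. Up to absolute constants:
\begin{enumerate}
\item[(i)] the supremum of $\Rcdf(P)$ over designs on $[n]$ with $\sigma(P)\le\epsilon$ is $\min\{1,\epsilon\log n\}$;
\item[(ii)] the supremum of $\Rcdf(P)/\sigma(P)$ over population designs on $[n]$ with $\sigma(P)>0$ is $\log n$;
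\item[(iii)] the supremum of $\Rcdf(P)$ over population designs of any size with $\sigma_+(P)\le\epsilon$ is $\epsilon\log(1/\epsilon)$;
\item[(iv)] the supremum of $\Rcdf(P)$ over population designs of any size with $\sigma(P)\le\epsilon$ is $1$.
\end{enumerate}
\end{corollary}

\subsection{General Function Classes}

The row-and-column construction works for any finite class, and it matches Proposition~\ref{prop:factor} for each class separately.

\begin{theorem}\label{thm:gamma}
Let $\cF$ and $\cY$ be finite, with $f(\bot)=0$ for all $f\in\cF$. Every design satisfies
\[
R(P,\cF)\le\sqrt{\pi/2}\;\gamma_2(\cF)\,\sigma(P).
\]
For every sufficiently large $n$, some three-wise independent half-sample $P$ on $[n]$ satisfies
\[
R(P,\cF)\ge\frac{\gamma_2(\cF)}{11\sqrt n}\ge\frac1{11}\,\gamma_2(\cF)\,\sigma(P).
\]
Both statements remain true with $\sigma(P)$ replaced by $\sigma_*(P)$, the minimax root mean squared error over all estimators of the target mean of values in $[-1,1]$.
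\end{theorem}

Appendix~\ref{pf:gamma} contains the proof. The resulting prices differ greatly from those of independent sampling. Estimating $K$ bounded means can cost a factor $\sqrt K$ in place of $\sqrt{\log K}$. For fixed $d$, a $d$-variate CDF on a grid of side $b$ costs $\Theta(\log^db)$ in place of a constant. Classes of VC dimension two can have arbitrarily large price.

\section{Conclusion}\label{sec:conclusion}

A design that is good for all bounded means need not be equally good for distributions. The worst-case loss is a factor of order $\log n$ for the CDF and of order $\gamma_2(\cF)$ for a finite class. Reusing the weights chosen for the mean attains these factors, and no estimator does better in the worst case. For population targets, nonnegative weights guarantee a Glivenko--Cantelli theorem and signed weights do not.

One regime is not resolved here. For population designs with signed weights, we have the exact worst case as a function of $n$ alone and of $\epsilon$ alone, but not the joint dependence. The population in Theorem~\ref{thm:gc} is far larger than the size $e^{\Omega(1/\epsilon)}$ that Theorem~\ref{thm:upper} shows to be necessary. Our results are also worst-case over designs, and computing $\Rcdf(P)$ for a given design is a separate problem.

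\appendix

\section{Common Function Classes and their Factorization Norms}\label{app:examples}

The facts in this appendix are known \citep[see][]{kwapien1970,matousek2020}. We prove them because the first is used in Theorem~\ref{thm:three}. Adjoining the label $\bot$ adds a zero column, which does not change $\gamma_2$.

\paragraph{Thresholds.}
On $b$ ordered labels, thresholds give the matrix $T_b=(\ind\{a\le k\})_{k,a\in[b]}$.

\begin{lemma}\label{lem:hilbert}
The $b\times b$ matrix $C_{ka}=1/\bigl(b\sin(\pi(k-a+\frac12)/b)\bigr)$ is orthogonal, and
\[
\frac1b\sum_{k=1}^b\sum_{a=1}^kC_{ka}\ge\frac{\log b}{\pi}.
\]
Moreover, $\pi^{-1}\log b\le\gamma_2(T_b)\le1+\log_2b$.
\end{lemma}

\begin{proof}
Let $\phi_x\in\mathbb C^b$ have entries $b^{-1/2}e^{2\pi\mathrm{i}jx/b}$ for $j=-\frac{b-1}2,-\frac{b-3}2,\dots,\frac{b-1}2$. For $0<|x-x'|<b$, summing a geometric series gives
\[
\langle\phi_x,\phi_{x'}\rangle=\frac{\sin(\pi(x-x'))}{b\sin(\pi(x-x')/b)}.
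\]
Thus $(\phi_a)_{a\in[b]}$ and $(\phi_{k+1/2})_{k\in[b]}$ are orthonormal bases. Their inner products are $(-1)^{k-a}C_{ka}$, so $C$ is orthogonal. Since $0<\sin t\le t$ on $(0,\pi)$,
\[
\sum_{a\le k}C_{ka}\ge\frac1\pi\sum_{j=0}^{k-1}\frac1{j+1/2}\ge\frac{1+\log k}{\pi}.
\]
Averaging over $k$ and using $b!\ge(b/e)^b$ proves the displayed claim. The lower bound on $\gamma_2$ follows from Lemma~\ref{lem:dual} with uniform weights. For the upper bound, index coordinates by dyadic intervals of length at most $b$. Each point lies in at most one interval of each length, and each prefix is a disjoint union of at most one of each length.
\end{proof}

\paragraph{Multivariate distribution functions.}
Lower orthants in $[b]^d$ give the matrix $T_b^{\otimes d}$. Tensor powers of the factorization above and of $C$ show that its norm lies between $(\pi^{-1}\log b)^d$ and $(1+\log_2b)^d$.

\paragraph{Unstructured classes.}
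Any $K$ functions into $[-1,1]$ have $\gamma_2\le\sqrt K$, as one sees by taking the $u_k$ to be standard basis vectors. By Lemma~\ref{lem:dual}, the rows of a $K\times K$ Hadamard matrix attain this value.

\paragraph{Lines in a projective plane.}
The lines of a plane of order $k$ have VC dimension two. Their incidence matrix satisfies $QQ^\top=kI+\ind\ind^\top$, so all its singular values are at least $\sqrt k$. Lemma~\ref{lem:dual} gives $\gamma_2\ge\sqrt k$.

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

\begin{proof}
Write $z(S)=\sum_{i\in S}z_i$. Then $\hat F_w(t)-F(t)=z(\{i:y_i\le t\})$. The nonempty sets of this form make up a fixed chain of length at most $n$. Lemma~\ref{lem:chain} below gives the first bound.

For the second, put $M=\lceil1/\epsilon\rceil\le2/\epsilon$. Let $t_j=\min\{t:F(t)\ge j/M\}$ for $1\le j<M$, and let $t_0=-\infty$ and $t_M=+\infty$. These points are nonrandom because $B=[n]$. For $t\in[t_j,t_{j+1})$,
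\[
\{i:y_i\le t_j\}\subseteq\{i:y_i\le t\}\subseteq\{i:y_i<t_{j+1}\},
\]
and the first and last sets differ by at most a $1/M$ fraction of the population. As $j$ varies, the nonempty sets among these brackets form a chain $\mathcal C$ of length at most $2M$. Since $w\ge0$,
\[
\|\hat F_w-F\|_\infty\le\max_{S\in\mathcal C}|z(S)|+1/M .
\]
By Lemma~\ref{lem:chain}, the $L^2$ norm of the right side is at most $\epsilon(1+\log_2(4/\epsilon))+\epsilon$.
\end{proof}

\begin{lemma}\label{lem:chain}
For fixed sets $S_1\subseteq\dots\subseteq S_k\subseteq[n]$, we have $\rms{\max_j|z(S_j)|}\le(1+\log_2k)\,\sigma(w)$.
\end{lemma}

\begin{proof}
Put $S_0=\emptyset$ and $\lambda=1+\lfloor\log_2k\rfloor$. For $0\le l<\lambda$, let $\mathcal D_l$ be the family of disjoint sets $S_{a2^l}\setminus S_{(a-1)2^l}$ with $1\le a\le k/2^l$. Apply the definition of $\sigma(w)$ to $x=\sum_{S\in\mathcal D_l}\pm\ind_S$ and average over the signs. This gives $\sum_{S\in\mathcal D_l}\E z(S)^2\le\sigma(w)^2$. By the binary expansion of $j$, each $S_j$ is a disjoint union of at most one member of each $\mathcal D_l$. Hence $\max_jz(S_j)^2\le\lambda\sum_l\sum_{S\in\mathcal D_l}z(S)^2$, whose expectation is at most $\lambda^2\sigma(w)^2$.
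\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{pf:random}

The labels below follow the bisection adversary for thresholds \citep{littlestone1988}.

\begin{proof}
\emph{Step I: A design with mean error $O(1/\log n)$.}
Let $b=\lfloor\sqrt{n/3}\rfloor\ge2$, so that $n<3(b+1)^2\le b^5$. Arrange $3b^2$ of the units into $3b$ periods of $b$ units each. Put $n_k=\lceil b/k\rceil$ for $k\in[b]$ and $M=\sum_kn_k\ge b\log b$. Draw $\tau$ uniformly from $\{b+1,\dots,2b\}$. For each $k$, place a uniformly random set of $n_k$ units of period $\tau-k$ in $A$, and such a set from period $\tau+k$ in $B$. All these sets are independent given $\tau$. Use the weights $w=\ind_A/M$.

Fix $x\in[-1,1]^n$. Let $\bar x_t$ be its average over period $t$, and zero for $t\notin[3b]$. Given $\tau$, the error $\langle z,x\rangle$ has variance at most $2/M$ and mean
\[
\frac1M\sum_{k=1}^bn_k(\bar x_{\tau-k}-\bar x_{\tau+k}).
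\]
As a function of $\tau\in\mathbb Z$, this is a convolution of $\bar x$ whose multiplier has modulus $\frac2M|\sum_kn_k\sin k\varphi|$.

For $\varphi\in(0,\pi]$ we have $|\sum_{k\le b}\sin(k\varphi)/k|\le1+\pi$. Indeed, the terms with $k\le1/\varphi$ contribute at most $1$, and by Abel summation the rest contribute at most $\varphi/\sin(\varphi/2)\le\pi$. Since $|n_k-b/k|\le1$, the multiplier is at most $2(2+\pi)/\log b$. Parseval's identity and $\sum_t\bar x_t^2\le3b$ give
\[
\E\langle z,x\rangle^2\le\frac{12(2+\pi)^2}{\log^2b}+\frac2{b\log b}\le\frac{400}{\log^2b}\le\Bigl(\frac{100}{\log n}\Bigr)^2 .
\]

\emph{Step II: The CDF is unpredictable.}
Let $\zeta_1,\dots,\zeta_{3b}$ be independent fair bits. Give every unit of period $t$ the label $v_t=\sum_{s\le t}\zeta_s2^{-s}$, and give unused units the label $1$. Put $t^*=v_{\tau-1}+2^{-\tau}-2^{-3b-1}$. All target labels lie below $t^*$ if $\zeta_\tau=0$ and above it if $\zeta_\tau=1$. Thus $F(t^*)=1-\zeta_\tau$ is a fair bit independent of $(A,B,y_A,t^*)$. Every estimator therefore has $\E(\hat F(t^*)-F(t^*))^2\ge1/4$ under this prior.

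\emph{Step III: Mixing.}
Use this design with probability $p=\min\{1,(\epsilon\log n/100)^2\}$. Otherwise take $A=B=[n]$ with uniform weights. Then $\sigma_+(P)\le100\sqrt p/\log n\le\epsilon$, and Step II gives $\Rcdf(P)\ge\sqrt p/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{pf:three}

\begin{proof}
Let $b$ be the largest even integer with $b^4\le n$. Since $b+2\le2b\le b^2$, we have $b^2\ge\sqrt n/4$ and $\log b\ge(\log n)/8$. Apply Lemma~\ref{lem:embed} below with
\[
K=b,\qquad \ell_a=\frac a{b+1},\qquad f_k=\ind\{\cdot\le\ell_k\},\qquad p_k=\frac1b,\qquad q_a=b,\qquad U=C,
\]
where $C$ is the matrix of Lemma~\ref{lem:hilbert}. The hypothesis $U_{ka}^2\le p_kq_a=1$ holds by orthogonality. We have $q=b^2$ and $\Gamma\ge(\log b)/\pi$, so
\[
\Rcdf(P)\ge\frac{b^2\log b}{4\pi\sqrt{2\pi}\,n}\ge\frac{\log n}{128\pi\sqrt{2\pi}\sqrt n}\ge\frac{\log n}{1100\sqrt n}.\qedhere
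\]
\end{proof}

\begin{lemma}\label{lem:embed}
Let $f_1,\dots,f_K\in\cF$ and $\ell_1,\dots,\ell_b\in\cY$. Let $U\in\R^{K\times b}$ satisfy $U^\top U=I$. Let $p$ be a positive probability vector on $[K]$, and let $q_1,\dots,q_b$ be positive even integers with $U_{ka}^2\le p_kq_a$ for all $k,a$. Put
\[
q=\sum_aq_a,\qquad \Gamma=\sum_{k,a}\sqrt{p_kq_a/q}\;U_{ka}f_k(\ell_a).
\]
For every $n\ge q^2$, some three-wise independent half-sample $P$ on $[n]$ satisfies
\[
R(P,\cF)\ge\frac{q\,\Gamma}{4\sqrt{2\pi}\,n}.
\]
\end{lemma}

\begin{proof}
\emph{Step I: Row signs.}
Divide $[q]$ into blocks of sizes $q_1,\dots,q_b$, and let $a(i)$ be the block containing $i$. Draw $\kappa\sim p$ and an independent fair coin, and generate $s\in\{\pm1\}^q$ as follows.
\begin{itemize}
\item On heads, the $s_i$ are independent given $\kappa$, with means $U_{\kappa a(i)}/\sqrt{p_\kappa q_{a(i)}}\in[-1,1]$.
\item On tails, the blocks are independent of each other and of $\kappa$. With probability $1-1/q_a$, block $a$ is a uniformly random sign vector with sum zero. Otherwise it consists of independent fair signs.
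\end{itemize}
Let $i\ne i'$ lie in blocks $a$ and $a'$. Given heads, the expectation of $s_is_{i'}$ is
\[
\frac{(U^\top U)_{aa'}}{\sqrt{q_aq_{a'}}}=\frac{\ind\{a=a'\}}{q_a}.
\]
Two entries of a random zero-sum sign vector of length $q_a$ have correlation $-1/(q_a-1)$. Given tails, the expectation is therefore $-\ind\{a=a'\}/q_a$. Hence $\E s_is_{i'}=0$.

\emph{Step II: The design.}
Identify $q^2$ of the units with $[q]\times[q]$. Draw independent fair column signs $r_1,\dots,r_q$, and sample $(i,j)$ exactly when $s_i=r_j$. Sample each remaining unit with an independent fair coin.

Products of one or three of the signs $s_ir_j$ have mean zero, by the symmetry $r\mapsto-r$. For two distinct units, $\E s_is_{i'}\cdot\E r_jr_{j'}=0$. A sign vector is uniform when all its nonconstant monomials have mean zero. So the design is a three-wise independent half-sample.

\emph{Step III: A hidden contrast.}
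Let $\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_q$ be independent standard normal variables, independent of everything above. Put $g_{ij}=(\alpha_i+\beta_j)/\sqrt2$. Give unit $(i,j)$ the label $\ell_{a(i)}$ if $g_{ij}>0$, and $\bot$ otherwise. Give the remaining units the label $\bot$. These labels are independent of $A$. Define
\[
\xi=\frac1{\sqrt{2q}}\Bigl(\sum_is_i\alpha_i-\sum_jr_j\beta_j\Bigr).
\]
Condition on the collection $\mathcal G$ of all variables from Steps I and II. Then $\xi$ and the $g_{ij}$ are jointly Gaussian, each is standard normal, and
\[
\E[\xi g_{ij}\mid\mathcal G]=\frac{s_i-r_j}{2\sqrt q}.
\]
This vanishes for every sampled unit, so $\xi$ is independent of $y_A$ given $\mathcal G$. Thus $\E[\xi\hat\theta_{f_\kappa}]=0$ for every estimator of finite risk.

\emph{Step IV: The contrast moves the estimand.}
For jointly standard normal $\xi$ and $g$, we have $\E[\xi\ind\{g>0\}]=\E[\xi g]/\sqrt{2\pi}$. Therefore
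\[
\E[\xi\theta_{f_\kappa}\mid\mathcal G]=\frac1{2n\sqrt{2\pi q}}\sum_{i,j}f_\kappa(\ell_{a(i)})(s_i-r_j).
\]
Now $\E[r_j\mid\kappa]=0$ and $\E[s_i\mid\kappa]=\frac12U_{\kappa a(i)}/\sqrt{p_\kappa q_{a(i)}}$. Taking expectations gives
\[
\E\bigl[\xi(\theta_{f_\kappa}-\hat\theta_{f_\kappa})\bigr]
=\frac{q}{4n\sqrt{2\pi q}}\sum_{k,a}\sqrt{p_kq_a}\,U_{ka}f_k(\ell_a)
=\frac{q\,\Gamma}{4\sqrt{2\pi}\,n}.
\]
By Cauchy--Schwarz, the left side is at most $\rms{\sup_f|\hat\theta_f-\theta_f|}$ under the prior. This is at most the worst-case risk of $\hat\theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gc}}\label{pf:gc}

Besides the random scale of selective prediction, the proof uses two known devices. Extrapolation in a noise parameter appears in population recovery \citep{moitra2013}. Ramsey's theorem reduces algorithms to comparison-based ones, as in \citet{moran1985} and \citet{alon2019}.

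\begin{proof}
\emph{Step I: The design.}
By Lemma~\ref{lem:extrap}, choose $m$, numbers $\rho_1,\dots,\rho_m\in(1/2,1)$ and $c\in\R^m$ with
\begin{equation}\label{eq:extrap}
\|c\|_2\le\frac\epsilon3,\qquad\Bigl|\sum_{k=1}^mc_k\rho_k^d-\ind\{d=0\}\Bigr|\le\frac\epsilon3\quad\text{for all integers }d\ge0.
\end{equation}
Put $D=2\cdot10^4\,(m+1)!$. Then choose an integer $L$ so large that
\begin{equation}\label{eq:L}
\frac{8D\,4^D\|c\|_1}{\sqrt L}\le\frac\epsilon3,\qquad 2(3m+4)2^{-L}\le0.01 .
\end{equation}

Identify the circle $\T$ with $[0,1)$. Draw $X_0$ uniformly from $\T^D$. Independently, draw $\eta$ uniformly from $\{2^{-L-1},2^{-L-2},\dots,2^{-2L}\}$. Given these, generate $X_{kj}$ independently for $k\in[m]$ and $j\in[D]$ as follows. Write $u=X_{0j}$, and draw a type $e_{kj}$ according to
\[
\begin{array}{c|cccc}
\text{type}&*&-1&0&1\\\hline
\text{probability}&1-\rho_k&(1-\rho_k)(1-u)&2\rho_k-1&(1-\rho_k)u
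\end{array}
\]
If the type is $*$, let $X_{kj}$ be uniform on $\T$. Otherwise let
\[
X_{kj}=u+\eta(e_{kj}+V_{kj})\bmod1,\qquad V_{kj}\sim\Unif[-\tfrac12,\tfrac12).
\]

For each $j$, the numbers $X_{0j},\dots,X_{mj}$ are almost surely distinct. We can therefore choose a multiple $N$ of $4$ such that the following event $\mathcal E$ has probability at least $0.99$: for every $j$, the integers $\lfloor NX_{0j}\rfloor,\dots,\lfloor NX_{mj}\rfloor$ are distinct. The population is $\{0,\dots,N-1\}^D$. The sample is $A=\{I_0,\dots,I_m\}$, where $I_k=\lfloor NX_k\rfloor$ coordinatewise.

\emph{Step II: Every bounded mean is estimable.}
Fix values $x_i\in[-1,1]$, and define $f(v)=x_{\lfloor Nv\rfloor}$ on $\T^D$. The population mean is $\int f$. We estimate it by $\sum_{k=1}^mc_kf(X_k)$, which is a weighting of the sample. Given $(X_0,\eta)$ the summands are independent, so this estimate is within $\|c\|_2\le\epsilon/3$ of its conditional mean in $L^2$.

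For $e\in\{*,-1,0,1\}^D$, let $(K_{e,\eta}f)(v)$ be the mean of $f$ at a point generated with center $v$, scale $\eta$ and types $e$. Let $e^\circ$ be obtained from $e$ by replacing each $\pm1$ with $0$. Writing $p_k(e\mid X_0)$ for the probability of the type vector, we have
\[
\E[f(X_k)\mid X_0,\eta]=\sum_ep_k(e\mid X_0)\,(K_{e,\eta}f)(X_0).
\]
We first show that $e$ can be replaced by $e^\circ$ at small cost.

The operator $K_{e,\eta}-K_{e^\circ,\eta}$ is a convolution. Its Fourier multiplier at $\omega\in\mathbb Z^D$ vanishes if $\omega=0$, or if $\omega_j\ne0$ for some $j$ of type $*$. Otherwise it equals
\[
\Bigl(\exp\Bigl(2\pi\mathrm i\,\eta\sum_{j:\,\omega_j\ne0}e_j\omega_j\Bigr)-1\Bigr)\,S_\eta(\omega),
\qquad S_\eta(\omega)=\prod_{j:\,\omega_j\ne0}\frac{\sin(\pi\eta\omega_j)}{\pi\eta\omega_j}.
\]
With $h=\eta\|\omega\|_\infty$, its modulus is at most $\min\{2\pi Dh,\,2/(\pi h)\}$. As $\eta$ ranges over its $L$ values, $h$ runs through a geometric progression of ratio two. Splitting at $h=1$, the squared moduli sum to at most $\frac43(4\pi^2D^2+4/\pi^2)\le64D^2$. By Parseval's identity,
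\[
\rms{(K_{e,\eta}f-K_{e^\circ,\eta}f)(X_0)}\le8D/\sqrt L .
\]
There are $4^D$ type vectors, and $p_k\le1$. By \eqref{eq:L}, replacing every $K_{e,\eta}$ with $K_{e^\circ,\eta}$ changes the conditional mean of our estimate by at most $\epsilon/3$ in $L^2$.

After this replacement, each coordinate of the $k$th point independently has type $*$ with probability $1-\rho_k$ and type $0$ otherwise. These probabilities do not depend on $X_0$. The conditional mean is thus a convolution of $f$, evaluated at $X_0$, with multiplier
\[
S_\eta(\omega)\sum_kc_k\rho_k^{|\{j:\,\omega_j\ne0\}|}.
\]
Since $S_\eta(0)=1$ and $|S_\eta|\le1$, \eqref{eq:extrap} shows that this differs from $\ind\{\omega=0\}$ by at most $\epsilon/3$. By Parseval's identity again, the convolution is within $\epsilon/3$ of $\int f$ in $L^2$. Adding the three errors gives $\sigma(P)\le\epsilon$.

\emph{Step III: The order of the sample hides its center.}
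Let $O_j$ be the permutation that sorts $X_{0j},\dots,X_{mj}$ in $[0,1)$. Given $\eta$, the pairs $(X_{0j},O_j)$, $j\in[D]$, are independent and identically distributed.

Condition also on $X_{0j}=u\in(2\eta,1-2\eta)$. Modify the law of a type-$*$ coordinate from $\Unif[0,1)$ to
\[
u\,\Unif[0,u-\tfrac{3\eta}2)+(1-u)\,\Unif[u+\tfrac{3\eta}2,1).
\]
This changes it by $3\eta$ in total variation. Under the modification, $X_{kj}$ has law $(1-\rho_k)\nu^-+(2\rho_k-1)\nu^0+(1-\rho_k)\nu^+$, where
\begin{align*}
\nu^-&=u\,\Unif[0,u-\tfrac{3\eta}2)+(1-u)\,\Unif[u-\tfrac{3\eta}2,u-\tfrac\eta2),\\
\nu^0&=\Unif[u-\tfrac\eta2,u+\tfrac\eta2),\\
\nu^+&=u\,\Unif[u+\tfrac\eta2,u+\tfrac{3\eta}2)+(1-u)\,\Unif[u+\tfrac{3\eta}2,1).
\end{align*}
Let $G$ be the sum of the CDFs of these three laws. It is strictly increasing on $[0,1)$ and does not depend on $k$. It maps $u$ to $3/2$, and it maps $X_{kj}$ to a variable with law
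\[
(1-\rho_k)\,\Unif[0,1]+(2\rho_k-1)\,\Unif[1,2]+(1-\rho_k)\,\Unif[2,3].
\]
Under the modification, $O_j$ therefore has a law $\Lambda$ that does not depend on $u$.

The excluded values of $u$ have probability $4\eta$. Hence, given $\eta$, the actual law of $(X_{0j},O_j)$ is within $(3m+4)\eta$ of $\Unif[0,1)\otimes\Lambda$ in total variation. For each permutation $o$, define
\[
\hat p_-(o)=\frac1D\sum_{j=1}^D\ind\{O_j=o,\ X_{0j}<\tfrac14\},\qquad
\hat p_+(o)=\frac1D\sum_{j=1}^D\ind\{O_j=o,\ X_{0j}\ge\tfrac34\},
\]
and put $\Delta=\sum_{o,\pm}|\hat p_\pm(o)-\Lambda(o)/4|$. Given $\eta$, each of these $2(m+1)!$ frequencies has variance at most its mean divided by $D$, and the means sum to at most one. Cauchy--Schwarz and \eqref{eq:L} give
\begin{equation}\label{eq:Delta}
\E\Delta\le\sqrt{2(m+1)!/D}+2(3m+4)2^{-L}\le0.02 .
\end{equation}

\emph{Step IV: Reduction to the order.}
Fix an estimator, defined arbitrarily on samples of probability zero. Consider distinct units $\mathbf i=(i_0,\dots,i_m)$ carrying distinct labels $v_0,\dots,v_m\in(0,1)$. On this sample, say that the estimator \emph{answers high} if $\hat F(v_0)\ge1/2$ in part (a), or if $\hat M\le v_0$ in part (b). Let $\psi(\mathbf i,v)$ be the probability that it does so.

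Color each $(m+1)$-element subset of $(0,1)$ by a table. For every $\mathbf i$ and every order $o$ in which the subset can be assigned to these units, the table records $\psi$ rounded to a multiple of $0.01$. There are finitely many colors. By Ramsey's theorem, there are $t_0<\dots<t_{N-1}$ in $(0,1)$ all of whose $(m+1)$-element subsets have the same table. Call this table $\bar\psi(\mathbf i,o)\in[0,1]$.

For $j\in[D]$, let $y^{(j)}$ be the labeling that gives label $t_a$ to each unit whose $j$th coordinate is $a$. Write $\mathbf I=(I_0,\dots,I_m)$. On $\mathcal E$, the estimator facing $y^{(j)}$ answers high with probability within $0.01$ of $\bar\psi(\mathbf I,O_j)$.

\emph{Step V: Averaging over the labelings.}
Say that the estimator \emph{fails} when the event in the relevant part of the theorem occurs. Under $y^{(j)}$, the label $v_0$ of $I_0$ satisfies $F(v_0)=(\lfloor NX_{0j}\rfloor+1)/N$. If $X_{0j}<1/4$, then $F(v_0)\le1/4$, and answering high implies failure. If $X_{0j}\ge3/4$, then $F(v_0)\ge3/4$, and not answering high implies failure. Both implications hold in part (a) and in part (b).

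Condition on $\eta,X_0,\dots,X_m$, and suppose that $\mathcal E$ holds. The failure probability, averaged over $j\in[D]$, is at least
\[
\sum_o\Bigl[\hat p_-(o)\,\bar\psi(\mathbf I,o)+\hat p_+(o)\bigl(1-\bar\psi(\mathbf I,o)\bigr)\Bigr]-0.01\ \ge\ \frac14-\Delta-0.01 .
\]
By \eqref{eq:Delta} and $\Prb(\mathcal E)\ge0.99$, the unconditional average is at least $0.99\cdot0.24-0.02>1/5$. So some fixed labeling $y^{(j)}$ makes the estimator fail with probability at least $1/5$. In part (a) this gives $\Rcdf(P)\ge1/(4\sqrt5)>1/9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gamma}}\label{pf:gamma}

\begin{proof}
\emph{Upper bound.}
The columns of $Q=(f(y_i))_{f,i}$ are columns of the class matrix, so $\gamma_2(Q)\le\gamma_2(\cF)$. Proposition~\ref{prop:factor} gives the bound with $\sigma(P)$.

For the bound with $\sigma_*(P)$, fix a prior on $\cY^n$. Let $\mu\in\R^{\cY}$ be the vector of label frequencies in $B$, and put $z=\E[\mu\mid A,B,y_A]-\mu$. For $h\in[-1,1]^{\cY}$, the variable $\langle z,h\rangle$ is the error of the Bayes estimator of the target mean of the values $h(y_i)$. Hence $\rms{\langle z,h\rangle}\le\sigma_*(P)$. Proposition~\ref{prop:factor}, applied in $\R^{\cY}$ to the class matrix, bounds the Bayes risk for squared supremum loss by $\frac\pi2\gamma_2(\cF)^2\sigma_*(P)^2$.

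The set $\cY^n$ is finite. Deterministic estimators clipped to the range of $\cF$ form a compact convex set of finite dimension, on which the squared risk is continuous and convex. By the minimax theorem, $R(P,\cF)^2$ obeys the same bound.

\emph{Lower bound.}
Enumerate $\cY=\{\ell_1,\dots,\ell_b\}$. List $\cF$ as $f_1,\dots,f_K$, with repetitions if necessary so that $K\ge b$. Repeating rows does not change $\gamma_2$. By Lemma~\ref{lem:dual} and continuity, there are strictly positive probability vectors $p$ and $\mu$ for which the matrix $W_{ka}=\sqrt{p_k\mu_a}\,f_k(\ell_a)$ has trace norm at least $0.99\gamma_2(\cF)$. The singular value decomposition provides $U\in\R^{K\times b}$ with $U^\top U=I$ and $\sum_{k,a}U_{ka}W_{ka}=\|W\|_{\mathrm{tr}}$.

Put $q_a=2\lfloor\mu_a\sqrt n/2\rfloor$, so that $q^2\le n$. For large $n$ we have $p_kq_a\ge1\ge U_{ka}^2$, and Lemma~\ref{lem:embed} applies. As $n\to\infty$, we have $q/\sqrt n\to1$ and $\Gamma\to\|W\|_{\mathrm{tr}}$. Since $0.99/(4\sqrt{2\pi})>1/11$, it follows that $R(P,\cF)\ge\gamma_2(\cF)/(11\sqrt n)$ for all large $n$. Finally, $\sigma_*(P)\le\sigma(P)\le n^{-1/2}$ by \eqref{eq:ht}.
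\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}[Positive semidefinite Grothendieck inequality; \citealp{nesterov1998}]\label{lem:groth}
If $M\in\R^{n\times n}$ is positive semidefinite and $\|v_i\|_2\le1$ for all $i$, then
\[
\sum_{i,j}M_{ij}\langle v_i,v_j\rangle\le\frac\pi2\max_{x\in[-1,1]^n}x^\top Mx .
\]
\end{lemma}

\begin{lemma}[Trace-norm formula; see \citealp{lee2008}]\label{lem:dual}
For every real matrix $Q$,
\[
\gamma_2(Q)=\max_{p,\mu}\bigl\|\bigl(\sqrt{p_k\mu_a}\,Q_{ka}\bigr)_{k,a}\bigr\|_{\mathrm{tr}} .
\]
Here $p$ and $\mu$ range over probability vectors on the rows and columns, and $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values.
\end{lemma}

\begin{lemma}\label{lem:extrap}
For every $\delta>0$ there are $m$, numbers $\rho_1,\dots,\rho_m\in(1/2,1)$ and $c\in\R^m$ such that $\|c\|_2\le\delta$ and $|\sum_kc_k\rho_k^d-\ind\{d=0\}|\le\delta$ for all integers $d\ge0$.
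\end{lemma}

\begin{proof}
Work in the space of real sequences tending to zero, with the supremum norm. Its dual is $\ell^1$. Suppose $(a_d)\in\ell^1$ annihilates $(\rho^d)_{d\ge0}$ for every $\rho\in(1/2,1)$. Then $\sum_da_d\rho^d$ is analytic in the unit disc and vanishes on an interval, so every $a_d$ is zero. By the Hahn--Banach theorem, these geometric sequences span a dense subspace. Some finite combination of them is therefore within $\delta$ of $(1,0,0,\dots)$. Now split each term into $M$ equal copies. The combination is unchanged and $\|c\|_2$ is divided by $\sqrt M$, so a large $M$ finishes the proof.
\end{proof}

\end{document}
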